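# Doubling weights and the limits of the functional weak law for weighted mean losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo, Sall and Mergane derived functional weak laws for time-dependent rank-weighted losses from increment conditions. We determine how far such laws can be improved for statistics that rank the individuals lying below a threshold, the weight being an atomless probability measure μ on the ranks. We assume that the cost is a uniformly regular, strictly decreasing function of the rank, and that either a sign condition holds at the threshold or the headcount obeys the functional law. If μ is doubling, the statistic obeys the functional weak law if and only if its influence process does. For every μ that is not doubling, both implications fail, already for continuous paths with uniform marginals. Under the same regularity, Kakwani's index of order k > 0 obeys the functional law exactly when the Foster–Greer–Thorbecke indices of orders 0 and k+1 do. These conditions form a strict hierarchy in k.

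*Keywords:* empirical process, time-dependent L-statistic, doubling measure, influence function, poverty index.

## 1. Introduction and motivation

A survey that follows the same households over time produces a curve of poverty indices. A confidence band for that curve requires a limit theorem that is uniform in time. The same need arises with deficiency scores in medicine and shortfalls in insurance.

Let $Y,Y_1,Y_2,\dots$ be independent copies of a real process indexed by a set $T$ of dates; we call this a *panel*. We take $T$ countable to avoid measurability questions, and impose no other structure on it. Let $Z(t)>0$ be a threshold. Among the order statistics $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$, let $Q_n(t)$ be the number not exceeding $Z(t)$. For a cost function $d$ and an atomless probability measure $\mu$ on $[0,1]$, put

$$J_n(t)=\frac{Q_n(t)}{n}\sum_{j=1}^{Q_n(t)}\mu\Big(\Big(\frac{j-1}{Q_n(t)},\frac{j}{Q_n(t)}\Big]\Big)\,d\Big(\frac{Z(t)-Y_{j,n}(t)}{Z(t)}\Big).\tag{1.1}$$

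Up to $O(1/n)$, the density $(k+1)(1-u)^k$ gives Kakwani's index [8], and $k=1$ gives Sen's [13].

Lo, Sall and Mergane [11] study a family that also contains the Shorrocks–Thon indices. For smooth weights, they split the normalized statistic into an empirical process and a rank process. They obtain a functional weak law from bounds of order $|t-s|^{1+r}$ on the mean square increments of both pieces. Their application to Kakwani's index also uses a hypothesis (H2), which contains
$$\mathbb P(Y(s)\le u<Y(t))\le K|t-s|^{1+r}.$$
Subdividing $[s,t]$ shows that this forces $Y(s)=Y(t)$ almost surely. It is therefore natural to ask for the exact condition.

The obvious candidate is that the influence function of $J_n(t)$, viewed as a process in $t$, obeys the central limit theorem. The results we know do not decide this.

- Kuelbs, Kurtz and Zinn [9] give sufficient conditions for the central limit theorem for all the indicators $1\{Y(t)\le y\}$. Kuelbs and Zinn [10] pass from this stronger property to quantiles by Vervaat's method [15].
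- Maurer and Pontil [12] bound the uniform error of L-statistics with Lipschitz weights by a Gaussian average of the underlying process.
- Kaji [7] and Beare and Kaji [2] differentiate the quantile map in $L^1(0,1)$, for real observations.
- For U-processes, the necessity of the central limit theorem for the linear term goes back to Arcones and Giné [1]. That argument uses Hoeffding's decomposition.

We need some notation and three hypotheses. Let $G_t$ be the distribution function of $Y(t)$, and set
$$I(t)=1\{Y(t)\le Z(t)\},\qquad H(t)=G_t(Z(t)),\qquad V(t)=G_t(Y(t))/H(t).$$
The cost attached to the rank $v$ among the poor is
$$q_t(v)=d\big(1-G_t^{-1}(vH(t))/Z(t)\big).$$
The letter M refers to the marginal laws, and J to the jump at the threshold.

- **(HM1)** Each $G_t$ is continuous, and $\beta=\inf_tH(t)>0$.
- **(HM2)** Each $q_t$ extends to a $C^1$ function on $[0,1]$. There are constants with $|q_t|\le\overline c$ and $0<\underline c\le -q_t'\le\overline c$. The $q_t'$ have a common nondecreasing modulus of continuity $\varpi\le\overline c$.
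- **(HJ)** Either $\kappa(t)=\int(q_t(u)+uq_t'(u))\,d\mu(u)$ has a positive infimum, or the headcount $Q_n/n$ obeys the functional weak law.

For example, (HM1) and (HM2) hold for nonnegative incomes on a compact time interval if $Z$ is continuous, the density on $[0,Z(t)]$ is positive and jointly continuous, and $d$ is $C^1$ with $d'>0$. They exclude densities that vanish at the lowest income, and in this respect they are more restrictive than the assumptions of [11]. We shall see that (HJ) is automatic for Kakwani's indices.

Write $B(x,r)=[x-r,x+r]\cap[0,1]$. The measure $\mu$ is **doubling** if, for some constant $A$,
$$\mu(B(x,2r))\le A\,\mu(B(x,r))\qquad(x\in[0,1],\ r>0).$$
All beta densities, bounded or not, are doubling, and so are some singular measures [3]. Trimmed weights, including that of the expected shortfall, are not. Neither is the smooth decreasing weight proportional to $e^{-1/(1-u)}$.

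We show that, under these hypotheses, the candidate condition is both necessary and sufficient when $\mu$ is doubling. For every other atomless $\mu$ it is neither.

## 2. Our results

For a function $\xi$ of one individual, write $\alpha_n(\xi)=n^{-1/2}\sum_{j\le n}(\xi_j-\mathbb E\xi)$. A process $X$ is *Donsker* if $\alpha_n(X(\cdot))$ converges weakly in $\ell^\infty(T)$ to a tight limit. Define
$$J(t)=H(t)\int q_t\,d\mu,\qquad \mathbb J_n(t)=\sqrt n\,(J_n(t)-J(t)).$$
The *functional weak law* for $J_n$ is the convergence of $\mathbb J_n$ in the same sense. The influence process, whose mean is $J(t)$, is

$$W(t)=I(t)\int\big[q_t(u)-q_t'(u)(1\{V(t)\le u\}-u)\big]d\mu(u)=I(t)\Big[\kappa(t)+\int_{V(t)}^1|q_t'|\,d\mu\Big].$$

**Theorem 1.** *Suppose that $\mu$ is doubling and that (HM1), (HM2) and (HJ) hold. Then $J_n$ obeys the functional weak law if and only if $W$ is Donsker. In that case*
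$$\sup_t|\mathbb J_n(t)-\alpha_n(W(t))|\to0\quad\text{in probability},$$
*and the limit is the centered Gaussian process with the covariance of $W$.*

**Theorem 2.** *Suppose that $\mu$ is atomless and not doubling. Take $Z\equiv1$ and $d(x)=x$. There are two panels on $[0,1]$ with continuous paths, with every $Y(t)$ uniform on $[0,2]$, and with $I(t)$ constant in time, such that:*

1. *in the first, $W$ is Donsker but $\sup_t|\mathbb J_n(t)|$ is not bounded in probability;*
2. *in the second, $J_n$ obeys the functional weak law but $\sup_t|\alpha_n(W(t))|$ is not bounded in probability.*

Both panels satisfy (HM1), (HM2) and (HJ). By continuity, it makes no difference whether $T$ consists of all dates or of the rational ones. We prove Theorem 1 here and Theorem 2 in Section 3. The letter $C$ denotes constants that do not depend on $t$ or on the sample size.

### 2.1. The remainder

Put $H_n=Q_n/n$. Let $F_{n,t}$ be the empirical distribution function of the $V_j(t)$ with $I_j(t)=1$; if there are none, put $F_{n,t}=\mathrm{id}$. Given $Q_n(t)$, these variables are independent and uniform on $[0,1]$.

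Let $\mathcal D$ be the set of distribution functions on $[0,1]$ with $F(0)=0$, and write $\|h\|=\int|h|\,d\mu$. For $F\in\mathcal D$, put
$$r_t(F)=q_t\circ F^{-1}-q_t+q_t'\cdot(F-\mathrm{id}).$$
Since $J_n(t)=H_n(t)\int q_t\circ F_{n,t}^{-1}\,d\mu$, we have the identity

$$\mathbb J_n(t)=\alpha_n(W(t))+\sqrt n\,H_n(t)\int r_t(F_{n,t})\,d\mu .\tag{2.1}$$

If $F=\mathrm{id}+h$, $0<u\le1$ and $v=F^{-1}(u)$, then

$$h(v-)\le u-v\le h(v).\tag{2.2}$$

Hence $|F^{-1}-\mathrm{id}|\le\|h\|_\infty$, and $|F^{-1}-\mathrm{id}+h|$ is at most the oscillation of $h$ over distances $2\|h\|_\infty$. For fixed $t$ and any $\mu$, the last term of (2.1) is therefore $o_P(1)$. So the finite-dimensional distributions always converge, and only asymptotic tightness is at stake.

We use two lemmas, proved in the Appendix. The first is a variant of Boedihardjo's estimate [4] for max-sliced Wasserstein distances.

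**Lemma 1.** *Let $X$ take values in a fixed compact interval. For $0<\eta\le1$, let $\mathcal L_\eta$ be the set of 1-Lipschitz functions on that interval that are bounded by $\eta$. Put $S_n(\eta)=\sup_{t,\,\varphi\in\mathcal L_\eta}|\alpha_n(\varphi(X(t)))|$.*

*(a) We have $\mathbb ES_n(1)\le C\big(1+\max_{l\le n}\mathbb E\sup_t|\alpha_l(X(t))|\big)$.*

*(b) If $X$ is Donsker, then $\lim_{\eta\to0}\limsup_n\mathbb ES_n(\eta)=0$, and the family $\varphi(X(t))$, indexed by $T\times\mathcal L_1$, is Donsker.*

The second lemma is where doubling enters.

**Lemma 2.** *Suppose that $\mu$ is doubling and that (HM2) holds.*

*(a) Let $F=\mathrm{id}+h\in\mathcal D$ and $0<c\le1/2$. If $b$ is $c$-Lipschitz and $b(0)=b(1)=0$, then*
$$\|r_t(F)\|\le C\,(c+\varpi(4c))\,\|h\|+C_c\,\|h-b\|.$$

*(b) There is a function $\chi$, with $\chi(\eta)\to0$ as $\eta\to0$, that has the following property. Let $0<\eta\le1/12$, $0\le\lambda\le\eta^2$ and $0<\gamma$ with $\gamma+\varpi(4\gamma)\le\eta^2$. Let $F_i=\mathrm{id}+h_i\in\mathcal D$ for $i=1,2$, with*
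$$\|h_2\|_\infty\le\gamma,\qquad |h_2(x)-h_2(y)|\le\eta^2(\gamma+|x-y|)\quad\text{for all }x,y.\tag{2.3}$$
*Then*
$$\|r_t(\lambda F_1+(1-\lambda)F_2)\|\le\chi(\eta)\,(\lambda\|h_1\|+\eta\gamma).$$

No assumption is made on $F_1$ in (b). This is what allows a converse.

### 2.2. Proof of Theorem 1

**Step 1: reductions.** Adding a constant to $d$ adds that constant to $\kappa$. It also adds the same multiple of $\alpha_n(I(t))$ to $\mathbb J_n(t)$ and to $\alpha_n(W(t))$. By (HJ), we may therefore assume $\inf\kappa>0$. Put
$$X(t)=I(t)\big(1+\mu([V(t),1])\big)\in\{0\}\cup[1,2].$$
Then $W(t)=\phi_t(X(t))$, where $\phi_t(0)=0$, $\phi_t(1)=\kappa(t)$, and the slopes of $\phi_t$ on $[1,2]$ lie in $[\underline c,\overline c]$. Interpolating linearly on $[0,1]$ makes the $\phi_t$ uniformly bi-Lipschitz. By Lemma 1(b), $W$ is Donsker if and only if $X$ is.

Put $A_{n,t}=H_n(t)(F_{n,t}-\mathrm{id})$ and $D_n=\sqrt n\sup_t\|A_{n,t}\|$. For bounded measurable $f$,

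$$\sqrt n\int fA_{n,t}\,d\mu=\alpha_n(\varphi_f(X(t))).\tag{2.4}$$

Here $\varphi_f(0)=0$, $\varphi_f$ is linear on $[0,1]$, and
$$\varphi_f(1+\mu([x,1]))=\int_x^1f\,d\mu-\int uf(u)\,d\mu(u).$$
The function $\varphi_f$ is $\|f\|_\infty$-Lipschitz. Take the supremum over $|f|\le1$, write $X(t)=\phi_t^{-1}(W(t))$, and apply Lemma 1(a) to $W$. This gives

$$\mathbb ED_n\le C_0\Big(1+\max_{l\le n}\mathbb E\sup_t|\alpha_l(W(t))|\Big).\tag{2.5}$$

**Step 2: sufficiency.** Suppose that $W$, and hence $X$, is Donsker. Then $D_n=O_P(1)$ by (2.4) and Lemma 1(b). Since $I=\min(X,1)$, we also have $\inf_tH_n(t)\ge\beta/2$ with probability tending to one.

Cut $[0,1]$ into intervals $O_1,\dots,O_\nu$ of $\mu$-measure $1/\nu$, and let $\Pi$ be the corresponding conditional expectation. If $|f|\le1$ and $\tilde f=f-\Pi f$, then $|\int_x^1\tilde f\,d\mu|\le2/\nu$ for every $x$. Integrating in $x$ gives the same bound for $\int u\tilde f\,d\mu$. Thus $\varphi_{\tilde f}$ is 2-Lipschitz and bounded by $4/\nu$. Put
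$$D_{n,\nu}=\sqrt n\sup_t\|A_{n,t}-\Pi A_{n,t}\|.$$
By (2.4) and Lemma 1(b), $\lim_\nu\limsup_n\mathbb ED_{n,\nu}=0$.

Fix Lipschitz functions $e_a$ vanishing at 0 and 1, with $\|e_a-1_{O_a}\|\le\nu^{-2}$. For $h=F_{n,t}-\mathrm{id}$, write $\Pi h=\sum h_a1_{O_a}$ and take $b=\sum h_ae_a$. Since $\sum|h_a|\le\nu\|h\|$, we have $\|b-\Pi h\|\le\|h\|/\nu$. The Lipschitz constant of $b$ is at most $C_\nu\|h\|$, which is $O_P(n^{-1/2})$ uniformly in $t$.

For fixed $c$ and $\nu$, Lemma 2(a) now gives, with probability tending to one,
$$\sqrt n\sup_tH_n(t)\|r_t(F_{n,t})\|\le C(c+\varpi(4c))D_n+C_c\,(D_{n,\nu}+D_n/\nu).$$
Let $n\to\infty$, then $\nu\to\infty$, then $c\to0$. By (2.1), we obtain the uniform representation and the functional law.

**Step 3: diluting a sample.** Suppose from now on that $\mathbb J_n$ is asymptotically tight. We shall mix a sample of size $m$ into a much larger independent one. At a date chosen by looking only at the small sample, the large one behaves typically, and the statistic is then nearly linear in the small one.

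Let $1/\delta\geq 2$ be an integer so large that $\eta=2\sqrt{\delta/\beta}\le1/12$, and put $N=m/\delta$. Mark with a prime the quantities computed from individuals $m+1,\dots,N$. Put $\gamma=B_0N^{-1/2}$. Let $E_t$ be the event that

- $Q'(t)\ge\beta N/4$;
- $|\alpha'(W(t))|\le B_0$;
- $h_2=F'_t-\mathrm{id}$ satisfies (2.3).

We can choose $B_0$, independently of $\delta$, so that $\inf_t\mathbb P(E_t)\ge0.9$ for $m\ge m_0(\delta)$. The first two requirements follow from Chebyshev's inequality, and the bound on $\|h_2\|_\infty$ from the Dvoretzky–Kiefer–Wolfowitz inequality. Given that bound, the rest of (2.3) is automatic when $|x-y|\ge2\gamma/\eta^2$. At shorter distances it follows from the asymptotic equicontinuity of the uniform empirical process.

On $E_t$ we have $F_{N,t}=\lambda F_{m,t}+(1-\lambda)F'_t$, where $\lambda=Q_m(t)/Q_N(t)\le\eta^2$ and $H_N(t)\lambda=\delta H_m(t)$. After increasing $m_0(\delta)$, Lemma 2(b) gives
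$$\sqrt N\,H_N(t)\|r_t(F_{N,t})\|\le\chi(\eta)\sqrt\delta\,\big(D_m+2B_0/\sqrt\beta\big).$$
Also $\alpha_N=\sqrt\delta\,\alpha_m+\sqrt{1-\delta}\,\alpha'$. So (2.1) yields, on $E_t$,

$$\Big|\alpha_m(W(t))-\delta^{-1/2}\big(\mathbb J_N(t)-\sqrt{1-\delta}\,\alpha'(W(t))\big)\Big|\le\varepsilon_\delta(1+D_m),\tag{2.6}$$

where $\varepsilon_\delta\to0$ as $\delta\to0$.

We combine this with the selection argument familiar from the symmetrization of probabilities. Suppose that countably many events $\Gamma_\tau$ depend on the first sample, that events $E_\tau$ of probability at least $1/2$ depend on the second, and that $\Gamma_\tau\cap E_\tau\subset\Gamma$ for every $\tau$. Choosing the first $\tau$ for which $\Gamma_\tau$ occurs shows that

$$\mathbb P\Big(\bigcup_\tau\Gamma_\tau\Big)\le2\,\mathbb P(\Gamma).\tag{2.7}$$

**Step 4: boundedness.** Put $\Sigma_m=\sup_t|\alpha_m(W(t))|$. Choose $y$ with $\mathbb P(\sup_t|\mathbb J_N(t)|>y)\le1/8$ for large $N$. By (2.6) and (2.7), for large $m$,
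$$\mathbb P\big(\Sigma_m>\delta^{-1/2}(y+B_0)+\varepsilon_\delta(1+D_m)\big)\le1/4 .$$
Markov's inequality gives $\mathbb P(D_m>4\mathbb ED_m)\le1/4$, so these two estimates bound a median of $\Sigma_m$. Since $W$ is bounded, the Efron–Stein inequality gives $\operatorname{Var}\Sigma_m\le C$. Hence
$$\mathbb E\Sigma_m\le C_\delta+4\varepsilon_\delta\,\mathbb ED_m .$$
Enlarging $C_\delta$ makes this true for every $m$. Choose $\delta$ with $4\varepsilon_\delta C_0\le1/2$ and use (2.5). We get
$$\max_{l\le m}\mathbb E\Sigma_l\le C_\delta+\tfrac12+\tfrac12\max_{l\le m}\mathbb E\Sigma_l .$$
Therefore $\sup_m\mathbb E\Sigma_m<\infty$ and $\sup_m\mathbb ED_m<\infty$.

**Step 5: equicontinuity.** Let $\varrho(s,t)$ be the standard deviation of $W(s)-W(t)$. The limit of $\mathbb J_n$ is tight and Gaussian, with the covariance of $W$. So $(T,\varrho)$ is totally bounded and $\mathbb J_n$ is asymptotically $\varrho$-equicontinuous [14, Example 1.5.10].

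If $\varrho(s,t)<r$, the event $E_s\cap E_t\cap\{|\alpha'(W(s)-W(t))|\le2r\}$ has probability at least $1/2$. Apply (2.6) at $s$ and $t$, and (2.7) to the pairs $(s,t)$. For every $y>0$,

$$\mathbb P\Big(\sup_{\varrho(s,t)<r}|\alpha_m(W(s)-W(t))|>\frac{y+2r}{\sqrt\delta}+2\varepsilon_\delta(1+D_m)\Big)\le2\,\mathbb P\Big(\sup_{\varrho(s,t)<r}|\mathbb J_N(s)-\mathbb J_N(t)|>y\Big).$$

By Step 4, we can choose $\delta$ to make $\varepsilon_\delta(1+D_m)$ small in probability, uniformly in $m$. We then choose $y$, and finally $r$. Thus $\alpha_m(W(\cdot))$ is asymptotically $\varrho$-equicontinuous, and $W$ is Donsker. ∎

**Remark.** Step 2 controls the integral of $|r_t|$. Moreover, the influence process for a weight $f\,d\mu$ with $|f|\le1$ is a uniformly Lipschitz function of $X(t)$. So, in the setting of Theorem 1, the functional law for $\mu$ implies the functional law jointly in $t$ and in all such weights, doubling or not.

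## 3. The non-doubling case

The idea is to let any $K$ individuals move together across a short interval of ranks, at suitable dates, while all marginal laws stay fixed. When $\mu$ is concentrated near one end of the interval, the statistic and its linear part respond to this move on different scales.

### 3.1. A family of panels

Take intervals $[a_i,b_i]\subset[0,1]$, with midpoints $z_i$ and lengths $\ell_i\to0$. Take positive integers $K_i$ with $K_i\ell_i\to\infty$. The integers $N_i$ will be chosen very large, and $p_i=K_i/N_i\le1/8$. Let $U$ be uniform on $[0,1]$ and let the label $\Lambda_i$ be uniform on $\{1,\dots,N_i\}$, all these variables being independent. We drop the index $i$ when it is fixed.

Cut the period $T_i=[2^{-i},2^{1-i}]$ into slots, one for each $K$-element subset $S$ of $\{1,\dots,N\}$. During a slot, a parameter $s$ rises linearly from 0 to 1 and then returns to 0. If $U\notin[a,b]$, put $V(t)=U$. Otherwise put

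$$V(t)=a+\ell\,\Theta_s\Big(\frac{U-a}{\ell}-s\,1\{\Lambda\in S\}\Big),\qquad \Theta_s(z)=(1-p)[z]+p[z+s],$$

where $[z]=\min(1,\max(0,z))$. Finally, put $V(0)=U$.

Given $U\in[a,b]$, the function $\Theta_s$ is the continuous distribution function of its argument. Hence every $V(t)$ is uniform on $[0,1]$. The paths are continuous, also at 0, because $|V(t)-U|\le\ell_i$ on $T_i$. When $s=1$, individuals with $U\in[a,b]$ and label in $S$ have moved down into $[a,a+p\ell]$.

Toss an independent fair coin. On heads let $Y=V$; on tails let $Y$ be a constant path, uniform on $(1,2)$. With $Z\equiv1$ and $d(x)=x$, we have $H=1/2$ and $q_t(v)=1-v$.

**Proposition.** *The $N_i$ can be chosen, as large as desired, so that the following hold for every atomless $\mu$.*

*(i) If $\sqrt{K_i}\int_{a_i}^{b_i}\sqrt{b_i-x}\,d\mu(x)\to0$, then $W$ is Donsker.*

*(ii) If $\sqrt{K_i}\int_{a_i}^{b_i+\ell_i}\sqrt{x-a_i}\,d\mu(x)\to0$, then $J_n$ obeys the functional weak law.*

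*(iii) If $\sqrt{K_i\ell_i}\,\mu([a_i+p_i\ell_i,z_i])\to\infty$, then $\sup_t|\alpha_n(W(t))|$ is not bounded in probability.*

*(iv) If $\sqrt{K_i\ell_i}\,\mu([z_i,b_i])\to\infty$, then $\sup_t|\mathbb J_n(t)|$ is not bounded in probability.*

*Proof.* Let $\Phi_{n,t}$ be the empirical distribution function of $n$ copies of $V(t)$, and write $\Phi_n=\Phi_{n,0}$. Put
$$M_n(t)=\sqrt n\int(\Phi_{n,t}-\Phi_n)\,d\mu,\qquad L_n(t)=\sqrt n\int(\Phi_{n,t}^{-1}-\Phi_n^{-1})\,d\mu .$$
The number $Q_n$ is binomial $(n,1/2)$ and independent of the paths of the poor. Enumerating those paths, we have

$$\alpha_n(W(t)-W(0))=\sqrt{H_n}\,M_{Q_n}(t),\qquad \mathbb J_n(t)-\mathbb J_n(0)=-\sqrt{H_n}\,L_{Q_n}(t).\tag{3.1}$$

So it suffices to study $M_n$ and $L_n$.

*Choice of $N_i$.* Fix $t\in T_i$ and $x\in[a,b]$. There are $x_0\le x_1$ in $[a,b]$, with $(1-p)x_0+px_1=x$, such that

$$\{V(t)\le x\}=\{U\le x_0,\ \Lambda\notin S\}\cup\{U\le x_1,\ \Lambda\in S\}\tag{3.2}$$

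outside the null event $U=a$. Consequently $\Phi_{n,t}(x)-x=\Phi_n(x_0)-x_0+\Delta$, where
$$\Delta=n^{-1}\#\{j\le n:\ \Lambda_j\in S,\ x_0<U_j\le x_1\}-p(x_1-x_0).$$
We claim that, if $N$ is large enough, then for each $n$, with probability at least $1-2^{-i}$,

$$-2^{-i}n^{-1/2}\le\Delta\le K/n+2^{-i}n^{-1/2}\qquad\text{for all }S,x_0,x_1.\tag{3.3}$$

If $n\le N^{1/3}$, the labels are distinct with probability at least $1-N^{-1/3}$. In that case $-p\le\Delta\le K/n$, and $p\sqrt n\le KN^{-5/6}$.

If $n>N^{1/3}$, use $\sqrt n|\Delta|\le2K\max_{l\le N}\xi_l$, where
$$\xi_l=\sqrt n\sup_{0\le x\le1}\big|n^{-1}\#\{j:\Lambda_j=l,\ U_j\le x\}-x/N\big|.$$
Each $\xi_l$ has the law of $\sup_{y\le1/N}|u_n(y)|$, where $u_n$ is the uniform empirical process. Doob's inequality for the martingale $u_n(y)/(1-y)$ gives $\mathbb E\xi_l^4\le C(N^{-2}+(nN)^{-1})$. Hence $\mathbb E\max_l\xi_l^4\le CN^{-1/3}$. This proves the claim.

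*Upper bounds.* Let $o_n(\ell)$ be the oscillation of $\sqrt n(\Phi_n-\mathrm{id})$ over distances at most $\ell$. Put
$$\varepsilon=n^{-1/2}(2^{-i}+o_n(\ell)),\qquad r=\Phi_n(a)-a,\qquad \rho_n=\|\Phi_n-\mathrm{id}\|_\infty .$$
On the event (3.3), for $x\in[a,b]$ and $t\in T_i$,

$$|\Phi_n(x)-x-r|\le\varepsilon,\qquad -\varepsilon\le\Phi_{n,t}(x)-x-r\le K/n+\varepsilon .\tag{3.4}$$

Outside $(a,b)$ the two distribution functions agree. Using also $\Phi_{n,t}(x)\le\Phi_n(b)$, we get
$$|\Phi_{n,t}(x)-\Phi_n(x)|\le2\varepsilon+\min(K/n,\,b-x)\qquad(a\le x\le b).$$
The minimum is at most the geometric mean, so

$$\sup_{T_i}|M_n|\le2\sqrt n\,\varepsilon+\sqrt K\int_a^b\sqrt{b-x}\,d\mu(x).\tag{3.5}$$

The inverses can differ only for $u\in(\Phi_n(a),\Phi_n(b)]$, and there both lie in $(a,b]$. Inverting (3.4) gives, for such $u$,
$$|\Phi_{n,t}^{-1}(u)-\Phi_n^{-1}(u)|\le2\varepsilon+\min(K/n,\,u-\Phi_n(a)).$$
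Consider separately the cases $\rho_n\le\ell$ and $\rho_n>\ell$. In both, the last minimum is at most
$$\min(K/n,\,u-a)\,1_{[a,b+\ell]}(u)+3\rho_n .$$
Put $\bar\mu(y)=\sup_x\mu([x,x+y])$, which tends to 0 with $y$. Then

$$\sup_{T_i}|L_n|\le2\sqrt n\,\varepsilon+\sqrt K\int_a^{b+\ell}\sqrt{u-a}\,d\mu(u)+3\sqrt n\,\rho_n\,\bar\mu(\ell+2\rho_n).\tag{3.6}$$

Now sum the exceptional probabilities $2^{-i}$, and use $\ell_i\to0$ and the asymptotic equicontinuity of $u_n$. Under the hypothesis of (i), (3.5) gives
$$\lim_{i_0\to\infty}\limsup_n\mathbb P\Big(\sup_{t\le2^{-i_0}}|M_n(t)|>y\Big)=0\qquad(y>0).$$
Under the hypothesis of (ii), (3.6) gives the same statement for $L_n$.

On the finitely many remaining periods, the sets (3.2) form a Vapnik–Chervonenkis class. There $\sqrt n(\Phi_{n,t}(x)-x)$ is asymptotically tight, and asymptotically equicontinuous in $x$ uniformly in $t$. Hence $M_n$ is asymptotically tight on these periods, and $L_n+M_n\to0$ uniformly in probability by (2.2). This proves (i) and (ii).

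*Lower bounds.* Let $K/(8\ell)\le n\le K/(2\ell)$. Uniformly over these $n$, with probability tending to one as $i\to\infty$, at most $K$ of the $U_j$ fall in $[a,b]$, and $\rho_n\le\ell/16$. The second assertion uses $n\ell^2\ge K\ell/8\to\infty$.

On this event, some $S$ contains the labels of all the individuals in $[a,b]$. Let $t$ be the date in its slot at which $s=1$. All these individuals have then moved down into $[a,a+p\ell]$, so $\Phi_{n,t}\ge\Phi_n$ everywhere. On $[a+p\ell,z]$ the difference equals $\Phi_n(b)-\Phi_n(x)\ge\ell/4$. Thus
$$M_n(t)\ge\tfrac1{12}\sqrt{K\ell}\;\mu([a+p\ell,z]).$$

If in addition $\Phi_n(b)\ge b$, then for $u\in[z,b]$,
$$\Phi_n^{-1}(u)-\Phi_{n,t}^{-1}(u)\ge(z-\rho_n)-(a+p\ell)\ge\ell/4 ,$$
and therefore
$$-L_n(t)\ge\tfrac1{12}\sqrt{K\ell}\;\mu([z,b]).$$
A binomial variable whose mean exceeds 1 is at least its mean with probability greater than $1/4$ [6]. This applies to $n\Phi_n(b)$, since $nb\ge K/8$.

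Finally, take the total sample size $\lfloor K_i/(2\ell_i)\rfloor$. The number of poor then lies in $[K_i/(8\ell_i),K_i/(2\ell_i)]$ with probability tending to one, and (3.1) gives (iii) and (iv). ∎

### 3.2. Proof of Theorem 2

We first show that there are intervals $B_i\subset[0,1]$, of lengths $\lambda_i\to0$ and masses $w_i>0$, on which the barycenter of $\mu$ lies at distance $\sigma_i\lambda_i$ from an endpoint, with $\sigma_i\to0$.

Suppose not. Then there are $\sigma,\ell_0>0$ such that, on every interval of positive mass and length $\ell\le\ell_0$, the barycenter is at least $2\sigma\ell$ away from both ends. Deleting an end piece of length $\sigma\ell$ then leaves at least the fraction $\sigma$ of the mass. By iteration, each half of such an interval carries at least a fixed fraction $c$ of its mass.

The interval $B(x,r)$ contains one of the four quarters of $B(x,2r)$. So $\mu(B(x,r))\ge c^2\mu(B(x,2r))$ for $r\le\ell_0/4$. This forces $\mu$ to have full support, whence $\inf_x\mu(B(x,\ell_0/4))>0$. Thus $\mu$ is doubling at all scales, a contradiction.

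We have $\sigma_i>0$ because $\mu$ is atomless. Along a subsequence, the endpoint is always on the same side. Replacing $V$ by $1-V$ and $\mu$ by its mirror image only changes the signs of $L_n$ and $M_n$. So, for each of the two panels, we may choose that side as we please.

Take $K_i=\lceil\sigma_i^{-1/2}\lambda_i^{-1}w_i^{-2}\rceil$, and let $x_i$ be the endpoint. Then $K_i\lambda_i\to\infty$. By the Cauchy–Schwarz inequality,
$$\sqrt{K_i}\int_{B_i}\sqrt{|x-x_i|}\,d\mu(x)\le\sqrt{K_i\sigma_i\lambda_i}\,w_i\sim\sigma_i^{1/4}\to0,$$
whereas
$$\sqrt{K_i\lambda_i}\,w_i\sim\sigma_i^{-1/4}\to\infty .$$
By Markov's inequality, the quarter of $B_i$ adjacent to $x_i$ has mass at least $(1-4\sigma_i)w_i$.

For the first panel, let $x_i$ be the right endpoint and take $[a_i,b_i]=B_i$. Parts (i) and (iv) of the Proposition apply.

For the second, let $x_i$ be the left endpoint and let $[a_i,b_i]$ be the left half of $B_i$. Choose $N_i$ so large that $\mu([a_i,a_i+p_i\ell_i])\le w_i/2$. Parts (ii) and (iii) apply. ∎

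## 4. The Kakwani case

Take $d(x)=x$. Kakwani's index of order $k>0$ is
$$J_{k,n}(t)=\frac{Q_n(t)}{n\sum_{j\le Q_n(t)}j^k}\sum_{j=1}^{Q_n(t)}(Q_n(t)-j+1)^k\,\frac{Z(t)-Y_{j,n}(t)}{Z(t)} .$$
The Foster–Greer–Thorbecke index [5] of order $a>0$ is the sample mean of $(1-Y(t)/Z(t))_+^a$. That of order 0 is the headcount.

**Theorem 3.** *Assume (HM1) and (HM2) for $d(x)=x$, and assume $q_t(1)=0$, so that incomes leave no gap just below the threshold.*

*(a) For $k>0$, the index $J_{k,n}$ obeys the functional weak law if and only if the Foster–Greer–Thorbecke indices of orders $0$ and $k+1$ both do. The law for order $k$ then implies the law for every larger order.*

*(b) For each $k_0>0$, there is a panel with continuous paths and uniform marginals for which the law holds exactly when $k>k_0$. There is another for which it holds exactly when $k\ge k_0$.*

*Proof.* Let $d\mu_k=(k+1)(1-u)^kdu$, which is doubling. We have
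$$0\le j^k-\int_{j-1}^jx^kdx\le j^k-(j-1)^k .$$
So the normalized Kakwani weights differ from those of $\mu_k$ by at most $C/Q_n(t)$ in total. Hence $J_{k,n}$ differs from (1.1) by at most $C/n$, uniformly in $t$.

Integration by parts and the bound $q_t(u)\ge\underline c(1-u)$ give
$$\kappa(t)=k(k+1)\int_0^1u\,q_t(u)(1-u)^{k-1}du\ \ge\ \underline c\,k(k+1)\int_0^1u(1-u)^kdu>0 .$$
So (HJ) holds. By Theorem 1 and Step 1 of its proof, the functional law is equivalent to the Donsker property of
$$X=I+I\,(1-V)^{k+1}.$$
Its two summands are $\min(X,1)$ and $(X-1)_+$. By Lemma 1(b), $X$ is Donsker if and only if both are.

The map $(1-v)^{k+1}\mapsto q_t(v)^{k+1}$ fixes 0. Its derivative $|q_t'(v)|\,(q_t(v)/(1-v))^k$ lies in $[\underline c^{\,k+1},\overline c^{\,k+1}]$. Thus the second summand is Donsker exactly when $(1-Y/Z)_+^{k+1}$ is. Powers with exponent at least 1 are Lipschitz on bounded intervals, which gives the last assertion of (a).

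For (b), apply the Proposition with
$$[a_i,b_i]=[1-2^{-i},1],\qquad K_i=\big\lceil i^{\pm1}\,2^{i(2k_0+3)}\big\rceil .$$
For $\mu_k$, the quantities in (i) and (iv) are both of order $i^{\pm1/2}2^{i(k_0-k)}$. When this tends to 0, part (i) and Theorem 1 give the functional law. When it tends to infinity, part (iv) rules the law out. The two signs give the two panels. ∎

Under the hypotheses of Theorem 3, Sen's index is thus governed by the headcount and the *squared* poverty gap. The ordinary poverty gap need not obey the functional law. Indeed, take $k_0=1/2$ above and apply (iv) to Lebesgue measure: the law fails for the gap and holds for Sen's index.

## 5. Conclusion

For the statistics (1.1), under (HM1), (HM2) and (HJ), the Donsker property of the influence process is the exact replacement for the increment conditions of [11] when the weight is doubling. For any other atomless weight it is neither sufficient nor necessary, however smooth the weight may be. We have not treated weights with atoms, weights based on ranks in the whole population, or marginal laws outside (HM2).

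## Appendix

### Proof of Lemma 1

Let $g_j$ be independent standard normal variables, and write $\Gamma_n(\xi)=n^{-1/2}\sum_jg_j\xi_j$. We use three standard consequences of symmetrization and the multiplier inequality [14, Lemmas 2.3.6, 2.3.11 and 2.9.1].

- $\mathbb ES_n(\eta)\le C\,\mathbb E\sup_{t,\,\varphi\in\mathcal L_\eta}\Gamma_n(\varphi(X(t)))$.
- $\mathbb E\sup_t|\Gamma_n(X(t))|\le C\big(1+\max_{l\le n}\mathbb E\sup_t|\alpha_l(X(t))|\big)$.
- If $X$ is Donsker and $\epsilon>0$, there are a finite partition $T_1,\dots,T_p$ and points $t_a\in T_a$ with
$$\limsup_n\mathbb E\max_a\sup_{t\in T_a}|\Gamma_n(X(t)-X(t_a))|\le\epsilon .$$

For $i\ge1$, let $\pi_i$ map $\mathcal L_\eta$ to a nearest point of an $\eta2^{-i}$-net in the uniform norm. The net can be chosen with log-cardinality at most $C2^i/\eta$. With further independent standard normal variables, put
$$\Xi_\varphi=4\eta\sum_{i\ge1}2^{-i}g_{i,\pi_i\varphi}.$$
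Then $\mathbb E\sup_\varphi\Xi_\varphi\le C\sqrt\eta$. If $2\eta2^{-i}<\|\varphi-\psi\|_\infty\le4\eta2^{-i}$, then $\pi_i\varphi\ne\pi_i\psi$. Hence $\mathbb E(\Xi_\varphi-\Xi_\psi)^2\ge\|\varphi-\psi\|_\infty^2$ for all $\varphi,\psi$.

Now $|\varphi(x)-\psi(y)|^2\le2|x-y|^2+2\|\varphi-\psi\|_\infty^2$. Conditionally on the sample, the Sudakov–Fernique inequality therefore gives, for $T'\subset T$,
$$\mathbb E_g\sup_{t\in T',\,\varphi\in\mathcal L_\eta}\Gamma_n(\varphi(X(t)))\le\sqrt2\,\mathbb E_g\sup_{t\in T'}\Gamma_n(X(t))+C\sqrt\eta .$$
Taking $T'=T$ proves (a).

For (b), take $T'=T_a$. Subtracting $\Gamma_n(X(t_a))$ does not change the expectation on the right. The supremum on the left is $\eta$-Lipschitz in $(g_j)$, so its conditional variance is at most $\eta^2$. Taking the maximum over the $p$ cells thus costs at most $\eta\sqrt p$, and
$$\limsup_n\mathbb ES_n(\eta)\le C(\epsilon+\sqrt\eta+\eta\sqrt p).$$
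Let $\eta\to0$ and then $\epsilon\to0$.

Finally, approximate $\mathcal L_1$ by a finite $\eta$-net. Each fixed Lipschitz image of $X$ is Donsker [14, Theorem 2.10.6], and the approximation errors belong to $2\mathcal L_\eta$. This proves the last assertion. ∎

### Proof of Lemma 2

For $0<c\le1/2$, define
$$h_c^*(u)=\sup_x\big(|h(x)|-c|x-u|\big),\qquad h^*=h^*_{1/2},\qquad \Omega_h(u,r)=\sup_{x\in B(u,r)}|h(x)-h(u)|.$$
The function $h_c^*$ is a $c$-Lipschitz majorant of $|h|$.

**A maximal inequality.** If $h(0)=h(1)=0$ and $h(x)+2x$ is nondecreasing, then

$$\|h_c^*\|\le C_c\|h\|.\tag{A.1}$$

Indeed, suppose $h_c^*(u)>s>0$. There is $x$ with $y=|h(x)|>s+c|x-u|$. If $h(x)>0$, then $[x,x+y/4]$ lies in $[0,1]$ and $h\ge y/2$ on it. If $h(x)<0$, the same holds for $-h$ on $[x-y/4,x]$.

The interior of this interval lies in a component $O$ of the interior of $\{|h|>s/2\}$. Since $|x-u|<4|O|/c$, the point $u$ belongs to the concentric dilate $(1+8/c)O$. Summing over the components and using doubling gives
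$$\mu(h_c^*>s)\le C_c\,\mu(|h|>s/2).$$
Integrating in $s$ proves (A.1).

**An oscillation inequality.** For $r\le1/2$, the set $B(x,r)\setminus B(x,r/2)$ contains a ball of radius $r/8$, which carries at least the fraction $A^{-4}$ of the mass of $B(x,r)$. By iteration, there is $\theta\in(0,1]$ with
$$\mu(B(x,\tau r))\le C\tau^\theta\mu(B(x,r))\qquad(0<r,\tau\le1).$$
Let $F=\mathrm{id}+h\in\mathcal D$, let $0<s\le1$, and put $\rho=h^*+s\le2$. We claim that, for $0<\tau\le1/4$,

$$\int\Omega_h(u,\tau\rho(u))\,d\mu(u)\le C\tau^\theta(\|h\|+s).\tag{A.2}$$

Let $\pi$ be the measure $dF$, so that $\Omega_h(u,r)\le\pi(B(u,r))+r$. Since $\rho$ is $\frac12$-Lipschitz, we have two implications:

- $|x-u|\le\tau\rho(u)$ implies $|x-u|\le2\tau\rho(x)$;
- $|x-u|\le\rho(x)/2$ implies $|x-u|\le\rho(u)$.

Using Fubini's theorem twice,
$$\begin{aligned}\int\pi(B(u,\tau\rho(u)))\,d\mu(u)&\le\int\mu(B(x,2\tau\rho(x)))\,d\pi(x)\\&\le C\tau^\theta\int\mu(B(x,\rho(x)/2))\,d\pi(x)\\&\le C\tau^\theta\int\pi(B(u,\rho(u)))\,d\mu(u).\end{aligned}$$
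On $B(u,\rho(u))$ we have $|h|\le\frac32\rho(u)$, so the last integrand is at most $5\rho(u)$. Together with (A.1), this proves (A.2).

**The remainder.** Let $F=\mathrm{id}+h\in\mathcal D$ and $v=F^{-1}(u)$. By (2.2), $|v-u|\le h^*(u)+|v-u|/2$, so $|v-u|\le2h^*(u)$. Using (2.2) again,
$$|v-u+h(u)|\le\Omega_h(u,3h^*(u)).$$
Taylor's formula for $q_t$ now gives

$$|r_t(F)(u)|\le C\big[\Omega_h(u,3h^*(u))+h^*(u)\,\varpi(2h^*(u))\big].\tag{A.3}$$

**Part (a).** The function $e=h-b$ satisfies the hypotheses of (A.1). We have $\Omega_h(u,r)\le2cr+2e_c^*(u)$ and $h^*\le c+e^*$. Distinguishing $h^*\le2c$ from $h^*>2c$ gives
$$h^*\varpi(2h^*)\le h^*\varpi(4c)+2\overline c\,e^* .$$
Insert these bounds in (A.3), integrate, and apply (A.1) to $h$ and $e$.

**Part (b).** Here $h=\lambda h_1+(1-\lambda)h_2$. With $\rho=h_1^*+\gamma/\eta$, we have
$$h^*\le\gamma+\lambda h_1^*\le\eta\rho .$$
By (2.3),
$$\Omega_h(u,3h^*(u))\le\lambda\,\Omega_{h_1}(u,3\eta\rho(u))+\eta^2\big(4\gamma+3\lambda h_1^*(u)\big).$$
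By (A.2), the first term has integral at most
$$C\eta^\theta\lambda(\|h_1\|+\gamma/\eta)\le C\eta^\theta(\lambda\|h_1\|+\eta\gamma).$$
By (A.1), the second term satisfies the same bound. Finally, $h_1^*\le1$, so
$$h^*\varpi(2h^*)\le2\gamma\,\varpi(4\gamma)+2\lambda h_1^*\,\varpi(4\lambda)\le2\eta^2\gamma+2\lambda h_1^*\,\varpi(4\eta).$$
Integrating (A.3) proves (b), with $\chi(\eta)=C(\eta^\theta+\varpi(4\eta))$. ∎
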